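\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\X{\mathcal{X}}
\def\Hyp{\mathbf{H}}
\def\bP{\mathbf{P}}
\def\one{\mathbf{1}}
\def\Relu{\mathrm{ReLU}}
\def\fat{\mathrm{fat}}

\title{Generalizability of Empirical Risk Minimizers of Any Depth\\ with Lipschitz Activations and Unrestricted Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over-parameterized networks often generalize from far fewer samples than they have parameters. Yu, Miao, Zhu, Gao and Zhang proved this for two-layer networks with bounded parameters that minimize the empirical cross-entropy, assuming that a narrow network expresses the data distribution. Their bound for deeper networks is exponential in the input dimension $n$, and they asked for a polynomial one.
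We show that if a network of width $W_0$ and depth $D_0$ with an $L_p$-Lipschitz activation expresses the distribution with confidence $c$, then $O(K^2\ln(2/\epsilon)/\epsilon)$ samples give error $\epsilon$, where $K=1+n(L_pW_0)^{D_0-1}/c$. This holds at all sufficiently large widths. It covers every Lipschitz activation at depth two, and every depth $D\ge D_0$ for a family of activations that includes ReLU.
The main step is an optimal bound on the fat-shattering dimension of Frobenius-bounded networks. It has no width, depth or logarithmic factor, and it allows arbitrary biases and a different Lipschitz activation at each neuron.
Finally, we construct distributions on which every sufficiently wide ReLU minimizer needs $K^2/\epsilon$ samples, up to logarithmic factors. Hence no such guarantee can be polynomial in $D_0$.
\end{abstract}

\section{Introduction}

A theory of generalization for neural networks has to explain why a larger network does not need a larger training set. Bounds that count parameters cannot do so. Yu et al.~\cite{yu} proposed to measure instead the size of a network that \emph{expresses} the data distribution $\D$. Suppose that a two-layer network of width $W_0$, with parameters in $[-1,1]$ and an $L_p$-Lipschitz activation, classifies $\D$ on $[0,1]^n$ with confidence $c$. Their main result \cite[Theorem 4.4]{yu} states that, with probability $1-\delta$ over $N$ samples, every empirical risk minimizer $\F$ of width $W>W_0$ has accuracy
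\begin{equation}
\label{eq-old}
A_\D(\F)\ge 1-O\Big(\frac{W_0}{cW}+\frac{nL_p(W_0+c)\sqrt{\log(4n)}}{c\sqrt N}+\sqrt{\frac{\ln(2/\delta)}{N}}\Big).
\end{equation}
The required number of samples therefore does not grow with the width.

Depth is more difficult. For ReLU networks of depth $D$ with weights in $[-1,1]$ and unrestricted biases, and a distribution expressed at depth $D_0$, the bound of \cite[Theorem K.1]{yu} is
\begin{equation}
\label{eq-olddeep}
A_\D(\F)\ge 1-O\Big(e^{-W^D/K_1}+K_1^{\,n}\sqrt{\frac{\ln(K_1/\delta)}{N}}\Big),\qquad K_1=\frac{2^{D_0+2}\,nW_0^{D_0-1}}{c}.
\end{equation}
This needs at least $K_1^{2n}$ samples, and the authors ask for a bound that is polynomial in $W_0$, $D_0$ and $c$. The usual norm-based estimates do not settle the question. They either grow with $D$ or are proved for networks without biases.

We improve both bounds with one theorem.

\begin{Theorem}[Informal, Theorem \ref{th-main}]
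Let a network of width $W_0$ and depth $D_0$ express $\D$ with confidence $c$, and let $K=1+n(L_pW_0)^{D_0-1}/c$. With high probability, every empirical risk minimizer of width $W$ and depth $D\ge D_0$ has error $O(K^2\ln(e+N/K^2)/N)$, plus a term that is exponentially small in $W^{D-1}$. This holds for all Lipschitz activations if $D=2$, and for all $D$ if the activation is, for example, $\Relu$.
\end{Theorem}

For two layers, the sample size needed for error $\epsilon$ drops from order $\epsilon^{-2}$ to order $\epsilon^{-1}\ln(1/\epsilon)$, and the width from order $\epsilon^{-1}$ to order $\ln(1/\epsilon)$. For deep networks, $K_1^{2n}$ is replaced by $K^2$. The new ingredient is the following capacity bound.

\begin{Theorem}[Informal, Theorem \ref{th-fat}]
On a domain of diameter $1$, consider networks of any width and depth whose weight matrices have Frobenius norm at most $1$. Allow each neuron an arbitrary bias and an arbitrary $1$-Lipschitz activation. These networks shatter only $O(\gamma^{-2})$ points with margin $\gamma\le1$.
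\end{Theorem}

Linear functions in high dimension already shatter $\Omega(\gamma^{-2})$ points. So depth, width, biases and the choice of activations together increase the worst-case capacity by only a constant factor.

A large capacity does not by itself force minimizers to fail. We therefore prove a separate lower bound for the minimizers.

\begin{Theorem}[Informal, Theorem \ref{th-low}]
For some distributions expressed by a $\Relu$ network of width $W_0$ and depth $D_0$ with confidence $c$, every sufficiently wide empirical risk minimizer has error $\Omega(\min\{1,K^2/N\}/\log^4N)$.
\end{Theorem}

Together these results answer the question of \cite{yu}. The sample complexity is polynomial in $n$, $W_0$ and $1/c$ for each fixed $D_0$, whatever the depth of the trained network, and it is exponential in $D_0$ in the worst case.

\section{Related Work}

{\bf Norm-based capacity bounds.}
Width-free bounds in terms of the size of the weights go back to Bartlett \cite{bartlett} and Neyshabur et al.~\cite{nts}. Both contain a factor exponential in the depth. For homogeneous activations without biases, Golowich et al.~\cite{grs} bounded the Rademacher complexity by $\sqrt{D/N}$ times the product of the Frobenius norms. They also obtained a depth-free bound at the slower rate $N^{-1/4}$, by finding one layer that is nearly of rank one. Our proof starts from this observation of theirs. Sellke \cite{sellke} grouped the layers into blocks and removed the factor $\sqrt D$ when the operator norms are sufficiently smaller than the Frobenius norms.

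{\bf Non-homogeneous activations.}
Vardi et al.~\cite{vss} treated one hidden layer with a general Lipschitz activation, up to logarithmic factors. We borrow their device of moving the norm of a row into the activation. Magen and Shamir \cite{ms} extended the result to deep networks, with a factor that grows with the depth. The recent bound of \cite{frobop} covers Lipschitz activations under joint Frobenius and operator norm constraints and has one summand per layer. Nakhleh and Nowak \cite{nn} give depth-dependent bounds for deep variation spaces with general activations, and depth-free bounds for univariate ReLU networks. Our Lemma \ref{lem-comp} is related to Maurer's chain rule \cite{maurer}, but its leading constant is arbitrarily close to $1$, so it can be iterated.

{\bf Fast rates and lower bounds.}
Margin bounds of order $1/N$, up to logarithms, are classical \cite{bartlett,sst}. To pass from capacity to error we combine Sauer's lemma \cite{sauer} with the ghost-sample counting used by Hanneke and Kontorovich \cite{hk} for support vector machines. We claim no novelty for that step. Amplifying the confidence by copying neurons is the idea of \cite{yu}. Our lower bound uses the fact that $k$ points can be memorized with total weight about $\sqrt k$, which Bubeck et al.~\cite{belm} established in another setting.

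\section{Notation}

The letter $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ denote positive absolute constants, which may change from line to line. For real $u\ge0$, $\binom{M}{\le u}$ is the number of subsets of an $M$-element set that have at most $u$ elements. We use the standard estimate $\binom{M}{\le u}\le(eM/u)^u$ for $0<u\le M$.

\subsection{Neural network}
A network of depth $D\ge2$ is a function $\F:\R^n\to\R$ of the form
\begin{equation}
\label{eq-net}
h_0(x)=x,\qquad h_j(x)=\sigma(A_jh_{j-1}(x)+b_j)\quad(1\le j<D),\qquad \F(x)=A_Dh_{D-1}(x)+b_D .
\end{equation}
The activation $\sigma$ acts coordinatewise and has Lipschitz constant $L_p>0$. Let $\Hyp^\sigma_{W,D}(n)$ be the set of such networks with hidden layers of width $W$, all entries of all $A_j$ in $[-1,1]$, and arbitrary real biases. Let $\Hyp^\sigma_W(n)\subset\Hyp^\sigma_{W,2}(n)$ consist of the two-layer networks whose biases also lie in $[-1,1]$. These are the classes in (\ref{eq-olddeep}) and (\ref{eq-old}), respectively. We drop the superscript when $\sigma=\Relu$.

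We call $\sigma$ \emph{homogeneous} if $\sigma(at)=a\sigma(t)$ for all $a>0$. We call it \emph{non-saturating} if $|\sigma(t)/t|\to L_p$ as $t\to+\infty$ or as $t\to-\infty$. ReLU, leaky ReLU and the absolute value have both properties. Softplus and the standard ELU have the second.

\subsection{Data distribution}
A data distribution $\D$ is a probability measure on $[0,1]^n\times\{-1,1\}$. The accuracy $A_\D(\F)$ is the probability that the sign of $\F(x)$ equals $y$, so $1-A_\D(\F)\le\Pr_\D(y\F(x)\le0)$. A training set of $N$ independent samples is written $\D_{tr}\sim\D^N$.

\subsection{Minimum empirical risk}
The loss is $L(\F(x),y)=\ln(1+e^{-y\F(x)})$. For $q\ge1$, a network $\F\in\Hyp$ is a \emph{$q$-approximation in $\Hyp$} if
$$\sum_{(x,y)\in\D_{tr}}L(\F(x),y)\le q\inf_{\G\in\Hyp}\sum_{(x,y)\in\D_{tr}}L(\G(x),y).$$
Exact minimizers are the case $q=1$. With unrestricted biases the infimum need not be attained. It is positive when $\D_{tr}$ contains both labels, because the networks in $\Hyp^\sigma_{W,D}(n)$ are uniformly Lipschitz. In that case $q$-approximations exist for every $q>1$.

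\section{Generalization of deep networks based on expressive ability}

Section \ref{sec-main} states the main theorem. Section \ref{sec-cap} gives the capacity bound behind it, and Section \ref{sec-comp} compares both with earlier results.

\subsection{An Accuracy Bound for All Widths and Depths}
\label{sec-main}

\begin{definition}[\cite{yu}]
A class $\Hyp$ {\bf expresses} $\D$ with confidence $c>0$ if some $\F\in\Hyp$ satisfies $y\F(x)\ge c$ for $\D$-almost every $(x,y)$.
\end{definition}

The following theorem is proved in Appendix \ref{app-main}.

\begin{Theorem}
\label{th-main}
Let $\sigma$ be $L_p$-Lipschitz, and let $\Hyp^\sigma_{W_0,D_0}(n)$ express $\D$ with confidence $c$. Let $D\ge D_0$ and $W\ge(D_0-1)W_0$, and assume that

(a) $D_0=2$ or $\sigma$ is homogeneous;

(b) $D=D_0$ or $\sigma$ is non-saturating.

\noindent Put
$$K=1+\frac{n(L_pW_0)^{D_0-1}}{c},\qquad m=c\Big(\frac{W}{W_0}\Big)^{D_0-1}(L_pW)^{D-D_0}.$$
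Fix $N\ge1$, $q\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\D_{tr}\sim\D^N$, every $q$-approximation $\F$ in $\Hyp^\sigma_{W,D}(n)$ satisfies
\begin{equation}
\label{eq-main}
A_\D(\F)\ge1-O\Big(qe^{-m/9}+\frac{K^2\ln(e+N/K^2)+\ln(2/\delta)}{N}\Big).
\end{equation}
For $D=D_0=2$, the same holds for the classes $\Hyp^\sigma_{W_0}(n)$ and $\Hyp^\sigma_W(n)$, provided that $W\ge W_0+1$ and $|\sigma(b)|\ge1$ for some $b\in[-1,1]$.
\end{Theorem}

The last proviso lets one neuron replace the output bias. The proof of (\ref{eq-old}) in \cite{yu} makes the same replacement.

{\bf Proof Idea.} Copying neurons and appending layers turns the small network into a member of $\Hyp^\sigma_{W,D}(n)$ with confidence $m/3$. A network with comparable empirical risk has confidence $m/6$ on all but an exponentially small fraction of the training set. The capacity of $\Hyp^\sigma_{W,D}(n)$ at this confidence depends only on the ratio $n(L_pW)^{D-1}/m=K-1$, in which $W$ and $D$ cancel.

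Solving (\ref{eq-main}) for $m$ and $N$ gives separate requirements on the network and on the data.

\begin{corollary}
\label{cor-main}
In the setting of Theorem \ref{th-main}, let $\epsilon\in(0,1)$. If
$$m\ge C\ln(2q/\epsilon)\qquad\text{and}\qquad N\ge C\,\frac{K^2\ln(2/\epsilon)+\ln(2/\delta)}{\epsilon},$$
then with probability at least $1-\delta$ every $q$-approximation has accuracy at least $1-\epsilon$.
\end{corollary}

Condition (b) cannot simply be removed. With a saturating activation, one extra layer can destroy the guarantee. The proof is in Appendix \ref{app-sat}.

\begin{proposition}
\label{prop-sat}
Let $\sigma(t)=\max\{-1,\min\{1,t\}\}$. There is a distribution $\D$, expressed by $\Hyp^\sigma_{1,2}(2)$ with confidence $1/2$, with the following property. For every $N$, almost every $\D_{tr}\sim\D^N$ that contains both labels, and all sufficiently large $W$, some exact minimizer in $\Hyp^\sigma_{W,3}(2)$ has accuracy at most $1/2$.
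\end{proposition}

\subsection{Capacity of Networks with Arbitrary Activations and Biases}
\label{sec-cap}

\begin{definition}
A class $\Hyp$ of real functions on $\X$ {\bf $\gamma$-shatters} a finite set $X\subset\X$ if there are numbers $(\theta_x)_{x\in X}$ with the following property. For every $I\subset X$, some $\F\in\Hyp$ has $\F(x)\ge\theta_x+\gamma$ on $I$ and $\F(x)\le\theta_x-\gamma$ on $X\setminus I$. The supremum of the sizes of such sets is $\fat_\gamma(\Hyp)$.
\end{definition}

The next theorem is the main technical result. Its proof is in Appendix \ref{app-fat}.

\begin{Theorem}
\label{th-fat}
Let $\rho,B_1,\dots,B_D>0$, and let $\X\subset\R^n$ have Euclidean diameter at most $\rho$. Let $\Hyp$ consist of all networks (\ref{eq-net}) on $\X$ with $\|A_j\|_F\le B_j$, where the widths and biases are arbitrary and each hidden neuron may use any $L_p$-Lipschitz activation. Then for every $\gamma>0$,
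$$\fat_\gamma(\Hyp)\le C\Big(1+\frac{\Lambda}{\gamma}\Big)^2,\qquad\text{where }\ \Lambda=\rho L_p^{D-1}\prod_{j=1}^DB_j .$$
\end{Theorem}

{\bf Proof Idea.} A matrix of Frobenius norm at most $1$ either contracts all distances or is close to rank one. So a block of constantly many layers shrinks the distance between any two inputs by a fixed factor, except for what is recorded by one scalar function. Cutting the sample along these scalar functions, block after block, gives nested partitions. The $t$-th partition has at most $36^t$ nontrivial cells, each of diameter at most $8^{-t}$ in the hidden representation.

We measure the Gaussian width of a layer after subtracting the mean on each cell. In block $t$, the freedom to choose biases and activations then contributes a term governed by $8^{-t}\sqrt{36^t}=(3/4)^t$, so the width stays bounded over all layers. This bound in turn makes the next partition cheap to describe. After $O(\log(\Lambda/\gamma))$ blocks the output is nearly constant on each cell, and the description lengths form a geometric series.

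Theorem \ref{th-fat} gives an accuracy bound at any depth for any Lipschitz activation, without conditions (a) and (b). It is proved in Appendix \ref{app-gen}.

\begin{Theorem}
\label{th-gen}
Let $\sigma$ be $L_p$-Lipschitz, and let a subclass $\Hyp\subset\Hyp^\sigma_{W,D}(n)$ express $\D$ with confidence $m$. Put $K=1+n(L_pW)^{D-1}/m$, and fix $N\ge1$, $q\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\D_{tr}\sim\D^N$, every $q$-approximation $\F$ in $\Hyp$ satisfies
$$A_\D(\F)\ge1-O\Big(qe^{-m/3}+\frac{K^2\ln(e+N/K^2)+\ln(2/\delta)}{N}\Big).$$
\end{Theorem}

\subsection{Comparison with earlier conclusions}
\label{sec-comp}

{\bf Comparison with the two-layer bound.}
For $D=D_0=2$ we have $m=cW/W_0$ and $K=1+nL_pW_0/c$. Since $e^{-u}\le1/u$ and $\min\{1,u\ln(e+1/u)\}=O(\sqrt u)$, the bound (\ref{eq-main}) implies (\ref{eq-old}) without the factor $\sqrt{\log(4n)}$. It likewise implies the version for $q$-approximations \cite[Theorem 4.8]{yu}. At depth two, a rate $K^2/N$ with more logarithmic factors can also be assembled from \cite{bartlett,sst,vss}. The substance of Theorem \ref{th-main} is that the same bound, with the same constant, holds at every depth.

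{\bf Comparison with the deep bound.}
For error $\epsilon$, the bound (\ref{eq-olddeep}) needs at least of order $K_1^{2n}/\epsilon^2$ samples. For the same class of networks, Corollary \ref{cor-main} needs $O(K^2\ln(2/\epsilon)/\epsilon)$ samples at fixed $\delta$, where $K=1+2^{-D_0-2}K_1$.

{\bf Comparison with norm-based bounds.}
Let $R=\Lambda/\gamma\ge1$. For a homogeneous activation and no biases, the two bounds of \cite{grs} give $\fat_\gamma=O(DR^2)$ and, up to logarithms, $\fat_\gamma=O(R^4)$. The refinement of \cite{sellke} still gives $DR^2$ when only the entries or the Frobenius norms are constrained, because rank-one matrices are then allowed. Theorem \ref{th-fat} gives $O(R^2)$ and needs neither restriction. This order is optimal, since linear functions of norm $1$ shatter $\lfloor\gamma^{-2}\rfloor$ orthonormal vectors with margin $\gamma$. The bounds of \cite{frobop} can be better when the operator norms are much smaller than the Frobenius norms.

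\section{Lower bound for the sample complexity of wide minimizers}

For two-layer ReLU networks, the results of \cite{yu} leave a gap. Their upper bound on the sample size is quadratic in $W_0$, while their lower bound \cite[Corollary 5.3]{yu} is linear in $W_0$ and concerns \emph{some} minimizer. The next theorem gives the quadratic order, up to logarithms, for \emph{every} sufficiently wide minimizer. The proof is in Appendix \ref{app-low}.

\begin{Theorem}
\label{th-low}
There is an absolute constant $C_1$ for which the following holds. Let $N\ge2$, $\ell=\lceil2\log_2N\rceil+3$, $n\ge2\ell+1$, $W_0\ge1$, $D_0\ge2$ and $c>0$. Put $K_0=nW_0^{D_0-1}/c$, and assume that $\min\{N,K_0^2\}\ge C_1\ell^4$. Then there is a finitely supported distribution $\D$ such that:

(1) $\Hyp_{W_0,D_0}(n)$ expresses $\D$ with confidence $c$.

(2) For any $W\ge N^3$ and $D\ge2$, with probability at least $2/3$, the set $\D_{tr}\sim\D^N$ contains both labels and every $2$-approximation $\F$ in $\Hyp_{W,D}(n)$ satisfies
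$$A_\D(\F)\le1-\Omega\Big(\frac{1}{\ell^4}\min\Big\{1,\frac{K_0^2}{N}\Big\}\Big).$$
If $D=D_0=2$ and $c\le1$, the same holds for the classes $\Hyp_{W_0}(n)$ and $\Hyp_W(n)$.
\end{Theorem}

Here $K=1+K_0$, so the term $K^2/N$ in (\ref{eq-main}) is optimal up to powers of $\log N$. The theorem also settles the dependence on $D_0$.

\begin{corollary}
No sample size polynomial in $n$, $W_0$, $D_0$, $1/c$ and $1/\epsilon$ guarantees accuracy $1-\epsilon$, with probability $1/2$, for empirical risk minimization over all sufficiently wide $\Relu$ networks.
\end{corollary}
\begin{proof}
Take $W_0=2$, $c=1$, $n=8D_0+7$ and $N=4^{D_0}$, with $D_0$ large. Then $\ell=4D_0+3$ and $K_0^2\ge N\ge C_1\ell^4$. By Theorem \ref{th-low}, with probability at least $2/3$ the error is still $\Omega(D_0^{-4})$ after $4^{D_0}$ samples.
\end{proof}

\section{Conclusion}
For bounded-weight networks that minimize the empirical risk, the sample complexity is governed by the single quantity $n(L_pW_0)^{D_0-1}/c$ attached to a network that expresses the data. For ReLU its square is sufficient at every depth and, up to logarithms, necessary at large widths. The upper bound holds because Frobenius-bounded networks have the same worst-case order of capacity as linear functions, whatever their depth, biases and activations.

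{\bf Limitation and future work.}
The absolute constants are large and have not been optimized. Theorems \ref{th-main} and \ref{th-low} differ by logarithmic factors, and the lower bound is proved only for ReLU and $W\ge N^3$. For activations that violate (a) or (b), Theorem \ref{th-gen} still applies, but its hypothesis concerns the trained class rather than a small network. We do not address how to find an approximate minimizer efficiently.

\newpage
\appendix

\section{Proof of Theorem \ref{th-fat}}
\label{app-fat}

\subsection{Preparatory results}
Let $X$ be a set of $M$ points. The Gaussian width of a bounded nonempty set $E\subset\R^X$ is $w(E)=\E\sup_{f\in E}\langle\xi,f\rangle$, where $\xi$ is a standard Gaussian vector. Taking the convex hull does not change it. We use four standard facts. The first three are in \cite{vershynin} and the last is in \cite{kt}.

\begin{itemize}
\item[(F1)] (Sudakov--Fernique.) If centered Gaussian processes on a finite index set satisfy $\E(U_a-U_b)^2\le\E(V_a-V_b)^2$ for all $a,b$, then $\E\max U_a\le\E\max V_a$. In particular, an orthogonal projection does not increase $w$.
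\item[(F2)] (Sudakov.) For every $r>0$, the set $E$ has a Euclidean $r$-net of size at most $\exp(Cw(E)^2/r^2)$.
\item[(F3)] The expected maximum of $J$ standard Gaussian variables is at most $\sqrt{2\ln J}$.
\item[(F4)] For every integer $l\ge0$, the $1$-Lipschitz functions on $[-r,r]$ that vanish at $0$ have a $2^{-l}r$-net in the uniform norm of size at most $\exp(C2^l)$.
\end{itemize}

Call a cell of a partition of $X$ \emph{nontrivial} if it has more than one point. Given a partition $P$ and $r>0$, let $\Psi(P,r)$ be the set of families $\psi=(\psi_S)_{S\in P}$ such that each $\psi_S:[-r,r]\to\R$ is $1$-Lipschitz, $\psi_S(0)=0$, and $\psi_S\equiv0$ when $S$ is a singleton. For $f\in[-r,r]^X$, define $\psi(f)\in\R^X$ by $\psi(f)(x)=\psi_S(f(x))$ for $x\in S$.

\begin{lemma}
\label{lem-comp}
Let $P$ have at most $p$ nontrivial cells, where $p\ge1$, and let $E\subset[-r,r]^X$ be nonempty. For every $\eta\in(0,1]$,
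$$w\big(\{\psi(f):\psi\in\Psi(P,r),\ f\in E\}\big)\le(1+\eta)\,w(E)+Cr\sqrt{pM/\eta}.$$
\end{lemma}

\begin{proof}
Give $\Psi(P,r)$ the metric $\Delta(\psi,\psi')=\max_S\|\psi_S-\psi'_S\|_\infty$, which is at most $2r$. By (F4), for each $l\ge0$ it has a $2^{-l}r$-net of size at most $\exp(Cp2^l)$. Let $\pi_l(\psi)$ be a point of this net nearest to $\psi$. For each level $l$ and each net point $a$, take a standard Gaussian variable $\zeta_{l,a}$, all independent of each other and of $\xi$. Put
$$Y_\psi=\sum_{l\ge0}2^{-l}r\,\zeta_{l,\pi_l(\psi)}.$$
By (F3), $\E\sup_\psi Y_\psi\le\sum_{l\ge0}2^{-l}r\sqrt{Cp2^l}\le Cr\sqrt p$.

Suppose that $\Delta=\Delta(\psi,\psi')>0$, and let $l$ be the least level with $2^{1-l}r<\Delta$. Then $\pi_l(\psi)\ne\pi_l(\psi')$. Also $l\ge1$, so minimality gives $2^{-l}r\ge\Delta/4$. The levels are independent, hence $\E(Y_\psi-Y_{\psi'})^2\ge\Delta^2/8$. This inequality is trivial when $\Delta=0$.

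For $f,f'\in E$ we have $\|\psi(f)-\psi'(f')\|_2\le\|f-f'\|_2+\sqrt M\Delta$. Therefore
$$\|\psi(f)-\psi'(f')\|_2^2\le(1+\eta)\|f-f'\|_2^2+\Big(1+\frac1\eta\Big)M\Delta^2
\le(1+\eta)^2\|f-f'\|_2^2+\frac{16M}{\eta}\,\E(Y_\psi-Y_{\psi'})^2 .$$
Apply (F1), on finite sets of pairs $(\psi,f)$, to the processes $\langle\xi,\psi(f)\rangle$ and $(1+\eta)\langle\xi,f\rangle+4\sqrt{M/\eta}\,Y_\psi$. Taking the supremum over the finite sets proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th-fat}}

\begin{proof}
The proof has five parts.

{\bf Part One: normalization.}
Let $\lambda_j=\rho L_p^{j-1}B_1\cdots B_j$, so that $\lambda_D=\Lambda$. Replace $x$ by $x/\rho$, $A_j$ by $A_j/B_j$, and $b_j$ by $b_j/\lambda_j$. Replace each activation $\sigma$ in layer $j$ by $s\mapsto\sigma(\lambda_js)/(L_p\lambda_j)$. The new network computes $\F/\Lambda$. We may thus assume that $\rho=L_p=B_j=1$. Since $\fat_\gamma$ is nonincreasing in $\gamma$, it suffices to prove $M\le C\gamma^{-2}$ for $\gamma\le1$ and any $\gamma$-shattered set $X$ of size $M\ge1$.

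Regard the output layer as a layer with the identity activation, and append infinitely many identity layers of width one. Then $h_j$ is defined for all $j\ge0$, and $h_j=\F$ for $j\ge D$. Put $d_j(x,x')=\|h_j(x)-h_j(x')\|_2$. The activations are $1$-Lipschitz, so
\begin{equation}
\label{eq-mono}
d_{j+1}(x,x')\le\|A_{j+1}(h_j(x)-h_j(x'))\|_2\le\|A_{j+1}\|_{\rm op}\,d_j(x,x')\le d_j(x,x').
\end{equation}
In particular, $|\F(x)-\F(x')|\le d_j(x,x')\le1$ for all $j$.

A \emph{probe at layer $j$} is a function $g=\langle v,h_j\rangle$ with $\|v\|_2\le1$, viewed as a vector in $\R^X$. It satisfies $|g(x)-g(x')|\le d_j(x,x')$. Fix the block length $k=1536$.

{\bf Part Two: one probe controls each block.}
We claim that for every network and every $t\ge0$, there is a probe $g$ at a layer $j$ with $tk\le j<(t+1)k$ such that
\begin{equation}
\label{eq-block}
d_{(t+1)k}(x,x')\le|g(x)-g(x')|+\tfrac1{16}\,d_{tk}(x,x')\qquad\text{for all }x,x'\in X.
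\end{equation}
Suppose first that $\|A_{j+1}\|_{\rm op}^2\le255/256$ for all these $j$. By (\ref{eq-mono}), $d_{(t+1)k}\le e^{-k/512}d_{tk}=e^{-3}d_{tk}$, so $g=0$ works.

Otherwise $\|A_{j+1}\|_{\rm op}^2>255/256$ for one such $j$. The squared singular values of $A_{j+1}$ sum to at most $1$. Hence $A_{j+1}=uv^\top+A'$ with $\|u\|_2\le1$, $\|v\|_2=1$ and $\|A'\|_{\rm op}\le1/16$. For $g=\langle v,h_j\rangle$, the first inequality of (\ref{eq-mono}) gives $d_{j+1}(x,x')\le|g(x)-g(x')|+d_j(x,x')/16$. Since $d_{(t+1)k}\le d_{j+1}$ and $d_j\le d_{tk}$, the claim follows.

{\bf Part Three: Gaussian width relative to fixed partitions.}
A \emph{hierarchy of length $t$} is a sequence $\bP=(P_0,\dots,P_t)$ of partitions of $X$ in which $P_0=\{X\}$, each partition refines the previous one, and $P_i$ has at most $36^i$ nontrivial cells. A network \emph{fits} $\bP$ if, for each $i\le t$, every cell of $P_i$ has $d_{ik}$-diameter at most $8^{-i}$. Every network fits $(P_0)$.

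Let $Q_i$ be the orthogonal projection of $\R^X$ that subtracts from a vector its mean on each cell of $P_i$. Refinement gives $Q_{i+1}=Q_{i+1}Q_i$. For $0\le j<(t+1)k$, define
$$E_j(\bP)=\{Q_{\lfloor j/k\rfloor}\,g:\ g\text{ is a probe at layer $j$ of some network that fits }\bP\}.$$
We claim that
\begin{equation}
\label{eq-width}
w(E_j(\bP))\le C\sqrt M,
\end{equation}
where $C$ does not depend on $j$, $t$ or $\bP$. Write $E_j=E_j(\bP)$.

Let $\bar x$ be the mean of $X$. The elements of $E_0$ have the form $(\langle v,x-\bar x\rangle)_{x\in X}$, so
$w(E_0)\le\E\|\sum_x\xi_x(x-\bar x)\|_2\le\sqrt M$.

Now let $j+1<(t+1)k$, and put $i=\lfloor j/k\rfloor$ and $r=8^{-i}$. Since $d_j\le d_{ik}$, a probe at layer $j$ of a network that fits $\bP$ varies by at most $r$ on each cell of $P_i$. Hence $E_j\subset[-r,r]^X$. Let
$$Z=\{\psi(f):\psi\in\Psi(P_i,r),\ f\in E_j\},$$
and note that $0\in Z$.

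Let $g$ be such a probe, and let $\phi:\R\to\R$ be $1$-Lipschitz. On a nontrivial cell $S\in P_i$, let $\bar g_S$ be the mean of $g$, and put $\psi_S(s)=\phi(\bar g_S+s)-\phi(\bar g_S)$. Then $\phi\circ g-\psi(Q_ig)$ is constant on every cell of $P_i$. Thus
\begin{equation}
\label{eq-local}
Q_i(\phi\circ g)=Q_i\psi(Q_ig)\in Q_iZ.
\end{equation}

Next consider a probe $g'=\langle v,h_{j+1}\rangle$ of a network that fits $\bP$. Let neuron $u$ of layer $j+1$ have weight row $a_u$, bias $b_u$ and activation $\sigma_u$, and let $\alpha_u=\|a_u\|_2$. Neurons with $\alpha_u=0$ are constant. For the others, put
$$g_u=\langle a_u/\alpha_u,h_j\rangle,\qquad \phi_u(s)={\rm sign}(v_u)\,\sigma_u(\alpha_us+b_u)/\alpha_u .$$
Then $g_u$ is a probe at layer $j$, the function $\phi_u$ is $1$-Lipschitz, and
$$g'=\text{constant}+\sum_u|v_u|\alpha_u\,\phi_u\circ g_u,\qquad\sum_u|v_u|\alpha_u\le\|v\|_2\|A_{j+1}\|_F\le1 .$$
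By (\ref{eq-local}) and $0\in Z$, the vector $Q_ig'$ lies in the convex hull of $Q_iZ$. Let $i'=\lfloor(j+1)/k\rfloor$. Since $Q_{i'}=Q_{i'}Q_i$, the set $E_{j+1}$ lies in the convex hull of $Q_{i'}Z$. So $w(E_{j+1})\le w(Z)$.

Apply Lemma \ref{lem-comp} with $p=36^i$ and $\eta=\eta_j=(3/4)^i/k$. As $r\sqrt p=(3/4)^i$, we obtain
$$w(E_{j+1})\le(1+\eta_j)\,w(E_j)+C\sqrt k\,(3/4)^{i/2}\sqrt M .$$
Each value of $i$ occurs for at most $k$ values of $j$. Hence $\prod_j(1+\eta_j)\le e^4$, and the additive terms sum to at most $Ck^{3/2}\sqrt M$. Since $k$ is an absolute constant, (\ref{eq-width}) follows.

{\bf Part Four: refining a hierarchy.}
Let $T\ge1$ be the least integer with $8^{-T}<\gamma$, so that $8^T\le8/\gamma$. For $0\le t<T$, put
$$a_t=8^{-t}/64,\qquad\beta_t=4^{t-T}/25 .$$
For each hierarchy $\bP$ of length $t$, fix a Euclidean net $V(\bP)$ of radius $a_t\sqrt{\beta_tM}$ for the union of the $k$ sets $E_j(\bP)$ with $tk\le j<(t+1)k$. By (\ref{eq-width}) and (F2), it can be chosen with
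\begin{equation}
\label{eq-netsize}
\ln|V(\bP)|\le\ln k+\frac{C}{a_t^2\beta_t}\le C\,64^t4^{T-t}.
\end{equation}
The net depends on $\bP$ only, and not on a particular network.

Take a network that fits $\bP$. Let $g$ be its probe from (\ref{eq-block}), and let $f=Q_tg$. Choose $\hat f\in V(\bP)$ with $\|f-\hat f\|_2\le a_t\sqrt{\beta_tM}$. Then the set
$$J_t=\{x\in X:|f(x)-\hat f(x)|>a_t\}$$
has at most $\beta_tM$ points. Define $P_{t+1}$ as follows. Each point of $J_t$ becomes a singleton. The remaining points of each cell of $P_t$ are grouped by the value of $\lfloor\hat f(x)/(2a_t)\rfloor$. Thus $P_{t+1}$ is determined by $\bP$, $\hat f$ and $J_t$.

On a cell of $P_t$, the vector $f$ varies by at most $8^{-t}=64a_t$. So $\hat f$ varies by at most $66a_t$ on the points of that cell outside $J_t$, and these points form at most $34\le36$ groups. Hence $(P_0,\dots,P_{t+1})$ is a hierarchy.

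If $x$ and $x'$ lie in the same group, then $|g(x)-g(x')|=|f(x)-f(x')|\le4a_t=8^{-t}/16$. By (\ref{eq-block}),
$$d_{(t+1)k}(x,x')\le\frac{8^{-t}}{16}+\frac{8^{-t}}{16}=8^{-(t+1)} .$$
So the network fits the longer hierarchy.

{\bf Part Five: counting.}
Let $(\theta_x)$ witness the shattering of $X$. For each $I\subset X$, choose a network $\F_I$ that realizes $I$. Starting from $(P_0)$, apply Part Four to it $T$ times.

We first count the hierarchies that can result. Step $t$ chooses an element of a net and a set of at most $\beta_tM$ points. Use (\ref{eq-netsize}), the inequality $\beta\ln(e/\beta)\le2\sqrt\beta$ on $(0,1]$, and $\sum_{t<T}\sqrt{\beta_t}\le1/5$. The logarithm of the number of resulting hierarchies is at most
$$\sum_{t<T}\Big(C\,64^t4^{T-t}+M\beta_t\ln\frac{e}{\beta_t}\Big)\le C\,64^T+0.4M .$$

We next count the sets $I$ that lead to one given hierarchy. Let $S\in P_T$, $x\in S\cap I$ and $x'\in S\setminus I$. Since $|\F_I(x)-\F_I(x')|\le8^{-T}<\gamma$,
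$$\theta_{x'}-\theta_x\ge\F_I(x')-\F_I(x)+2\gamma>0 .$$
So $I\cap S$ is an initial segment of $S$ in the order of $\theta$, and there are at most $|S|+1$ possibilities for it.

The partition $P_T$ consists of the singletons from $J_0\cup\dots\cup J_{T-1}$ and at most $36^T$ other cells. There are at most $M\sum_t\beta_t\le M/75$ such singletons. Using $|S|+1\le10e^{|S|/10}$ for the other cells, we get
$$\prod_{S\in P_T}(|S|+1)\le2^{M/75}\,10^{36^T}e^{M/10}.$$

All $2^M$ sets $I$ have now been counted, so
$$M\ln2\le C\,64^T+0.4M+\frac{\ln2}{75}M+36^T\ln10+0.1M .$$
The coefficients of $M$ on the right sum to less than $0.51$, while $\ln2>0.69$. Therefore $M\le C\,64^T\le C\gamma^{-2}$.
\end{proof}

\section{Proof of Theorem \ref{th-gen}}
\label{app-gen}

\subsection{Preparatory results}
For a network in $\Hyp^\sigma_{W,D}(n)$, we have $\|A_1\|_F\le\sqrt{nW}$, $\|A_D\|_F\le\sqrt W$, and $\|A_j\|_F\le W$ for the other layers. The cube $[0,1]^n$ has diameter $\sqrt n$. Theorem \ref{th-fat} therefore gives
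\begin{equation}
\label{eq-fatH}
\fat_\gamma(\Hyp^\sigma_{W,D}(n))\le C(1+\Lambda/\gamma)^2,\qquad\Lambda=n(L_pW)^{D-1}.
\end{equation}

Let $\kappa(u)=u\ln(e+1/u)$, with $\kappa(0)=0$. This function is increasing, and $\kappa(au)\le a\kappa(u)$ for $a\ge1$. For all $u\ge0$,
\begin{equation}
\label{eq-binom}
\ln\binom{2N}{\le u}\le3N\kappa(u/N).
\end{equation}
Indeed, the left side is at most $u\ln(2eN/u)$ if $0<u\le2N$, and at most $u$ otherwise.

The counting in the next lemma follows \cite{hk}.

\begin{lemma}
\label{lem-ghost}
Let $\Hyp\subset\Hyp^\sigma_{W,D}(n)$, $\mu>0$, $s\ge0$ and $\delta\in(0,1)$, and let $d\ge\fat_{\mu/2}(\Hyp^\sigma_{W,D}(n))$. For any $\D$, the following holds with probability at least $1-\delta$ over $\D_{tr}\sim\D^N$. Every $\F\in\Hyp$ that has $y\F(x)\ge\mu$ on all but at most $s$ training samples satisfies
$$\Pr_\D(y\F(x)\le0)\le C\Big(\kappa(s/N)+\kappa(d/N)+\frac{\ln(2/\delta)}{N}\Big).$$
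\end{lemma}

\begin{proof}
We may take $\Hyp=\Hyp^\sigma_{W,D}(n)$. Let $B=\binom{2N}{\le s}\binom{2N}{\le d}$, $k=\lceil\ln(B/\delta)\rceil\ge1$ and $\epsilon=ek/N$. By (\ref{eq-binom}), it suffices to bound the error by $\epsilon$. This is trivial if $k>N$, so let $k\le N$. Let $\pi$ be the probability that some $\F$ meets the condition on the training set but has $\Pr_\D(y\F(x)\le0)>\epsilon$.

Draw $N+k$ independent samples $(x_i,y_i)$. Call a set $I$ of $k$ indices \emph{marked} if there are $\F\in\Hyp$ and a set $J$ of at most $s$ indices, disjoint from $I$, such that
$$y_i\F(x_i)\le0\quad(i\in I),\qquad y_i\F(x_i)\ge\mu\quad(i\notin I\cup J).$$
Conditioning on the first $N$ samples shows that the last $k$ indices form a marked set with probability at least $\pi\epsilon^k$.

Fix the samples and $J$, and consider the family of sets that are marked using this $J$. If this family shatters a set of indices, then these indices lie outside $J$. Their inputs are distinct and are $(\mu/2)$-shattered by $\Hyp$, with $\theta_{x_i}=y_i\mu/2$. So the family has VC-dimension at most $d$. By Sauer's lemma \cite{sauer}, it has at most $\binom{2N}{\le d}$ members. Summing over $J$, there are at most $B$ marked sets.

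By exchangeability, all $k$-element sets are equally likely to be marked. Hence
$$\pi\epsilon^k\le B\Big/\binom{N+k}{k}\le B(k/N)^k,$$
and $\pi\le Be^{-k}\le\delta$.
\end{proof}

The second lemma is essentially Part Two of the proof of \cite[Theorem 4.8]{yu}.

\begin{lemma}
\label{lem-few}
Suppose that some $\G\in\Hyp$ has $y\G(x)\ge m>0$ on all $N$ training samples. Then every $q$-approximation $\F$ in $\Hyp$ has $y\F(x)<m/2$ on at most $2qNe^{-m/2}$ of them.
\end{lemma}
\begin{proof}
The total loss of $\F$ is at most $qN\ln(1+e^{-m})\le qNe^{-m}$. Each sample with $y\F(x)<m/2$ contributes at least $\ln(1+e^{-m/2})\ge e^{-m/2}/2$.
\end{proof}

\subsection{Proof of Theorem \ref{th-gen}}
\begin{proof}
The hypothesis of Lemma \ref{lem-few} holds almost surely. We can therefore apply Lemma \ref{lem-ghost} to all $q$-approximations, with $\mu=m/2$ and $s=2qNe^{-m/2}$. By (\ref{eq-fatH}) we may take $d=CK^2$. Then
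$$\kappa(d/N)\le C\,\frac{K^2\ln(e+N/K^2)}{N},\qquad\kappa(s/N)\le2qe^{-m/2}(2+m/2)\le Cqe^{-m/3}.$$
Substituting these estimates proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{th-main}}
\label{app-main}

\begin{proof}
We show that the trained class expresses $\D$ with confidence $m/3$. Theorem \ref{th-gen} then gives (\ref{eq-main}), because
$$1+\frac{n(L_pW)^{D-1}}{m/3}=1+\frac{3n(L_pW_0)^{D_0-1}}{c}\le3K .$$
Let $\F_0$ be the network of width $W_0$ and depth $D_0$ that expresses $\D$.

{\bf Part One: increasing the width.}
Let $k=\lfloor W/W_0\rfloor\ge D_0-1$. Replace each hidden neuron of $\F_0$ by $k$ copies, give every connection the weight of the connection it copies, and multiply $b_j$ by $k^{j-1}$. Unused neurons get zero outgoing weights.

The pre-activations of layer $j$ are then multiplied by $k^{j-1}$. For $j\le2$ this holds for any $\sigma$, and for $j>2$ it follows inductively from homogeneity. By (a), $k^{D_0-1}\F_0\in\Hyp^\sigma_{W,D_0}(n)$. Moreover,
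$$k^{D_0-1}\ge\Big(\frac{k}{k+1}\Big)^{k}\Big(\frac W{W_0}\Big)^{D_0-1}\ge\frac1e\Big(\frac W{W_0}\Big)^{D_0-1}.$$
This finishes the case $D=D_0$.

{\bf Part Two: increasing the depth.}
Let $\sigma$ be non-saturating, $\G\in\Hyp^\sigma_{W,j}(n)$ and $\eta>0$. We construct $\G'\in\Hyp^\sigma_{W,j+1}(n)$ with $|\G'-L_pW\G|\le\eta$ on $[0,1]^n$.

Choose $R>0$ with $|\G|\le R$ on $[0,1]^n$. By continuity, there is a sign $s\in\{-1,1\}$ such that $\sigma(t)/t\to sL_p$ at one end of the real line. The function $u(t)=L_pt-s\sigma(t)$ is nondecreasing, and $u(t)/t\to0$ at that end. So there is a $b$ with $u(b+R)-u(b-R)\le\eta/W$, since otherwise $|u|$ would grow linearly at both ends. Using $W$ identical neurons in the new layer, put
$$\G'=Ws\big(\sigma(\G+b)-\sigma(b)\big)=L_pW\G-W\big(u(\G+b)-u(b)\big).$$
This network has the required property. For ReLU, the choice $b=R$ gives $\G'=W\G$ exactly.

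Apply this step $D-D_0$ times. It shows that $k^{D_0-1}(L_pW)^{D-D_0}\F_0$ is a uniform limit of members of $\Hyp^\sigma_{W,D}(n)$. This function has confidence at least $m/e>m/3$. So some member of the class has confidence $m/3$.

{\bf Part Three: two layers with bounded biases.}
Let $\F_0\in\Hyp^\sigma_{W_0}(n)$ have output bias $b_2$, and let $b\in[-1,1]$ satisfy $|\sigma(b)|\ge1$. Replace the output bias by the constant neuron $(b_2/\sigma(b))\,\sigma(0\cdot x+b)$. Now take $k=\lfloor W/(W_0+1)\rfloor\ge1$ copies of all $W_0+1$ neurons. This gives $k\F_0\in\Hyp^\sigma_W(n)$. Since $W\le kW_0+k+W_0\le3kW_0$, its confidence is at least $cW/(3W_0)=m/3$.
\end{proof}

\section{Proof of Proposition \ref{prop-sat}}
\label{app-sat}

\begin{proof}
Let $y$ be a uniform sign, let $u$ be uniform on $[0,1]$ and independent of $y$, and put $x=((1+y)/2,u)$. The network $\sigma(x_1-1/2)$ has confidence $1/2$.

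Almost surely the sampled values $u_i$ are distinct. For $u,b\in[0,1]$ we have $\sigma(u-b-1)+1=\Relu(u-b)$. A large coefficient can be split among repeated neurons. So for all large $W$, piecewise linear interpolation gives a network $\G\in\Hyp^\sigma_{W,2}(2)$ that depends only on $u$ and equals $y_i$ at each $u_i$.

For each $b\in\R$, the network $\F_b=W\sigma(\G)+b$ lies in $\Hyp^\sigma_{W,3}(2)$ and equals $b+Wy_i$ at the $i$-th sample. Any network of this class with output bias $b$ takes values in $[b-W,b+W]$, so its empirical risk is at least that of $\F_b$. As both labels occur, the risk of $\F_b$ attains its minimum at some $b^*$. Then $\F_{b^*}$ is an exact minimizer. Its output on a fresh sample is independent of the label, so its accuracy is at most $1/2$.
\end{proof}

\section{Proof of Theorem \ref{th-low}}
\label{app-low}

The label will be visible only through a faint feature. Memorizing the rare positive samples gives a much higher confidence than reading that feature. Our upper bound then forces a minimizer to be strongly negative on many unseen inputs, and the faint feature is too weak to change its sign there.

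\begin{proof}
Let $C_2\ge10^6$ be an absolute constant, to be fixed in Part Three, and let $C_1=50C_2$. Put
$$k=\Big\lfloor\frac{\min\{N,K_0^2\}}{C_2\ell^4}\Big\rfloor\ge50,\qquad
p=\Big\lfloor\frac{n}{2\ell+1}\Big\rfloor\ge\frac{n}{6\ell},\qquad
\tau=\frac{2n}{pK_0}\le\frac{12\ell}{K_0}\le1 .$$

{\bf Part One: the distribution.}
Let $z$ be uniform on $\{0,1\}^\ell$. Let $y$ be independent of $z$, with $\Pr(y=1)=k/(10N)$. The input $x(z,y)$ has $2\ell+1$ groups of $p$ equal coordinates, whose values are
$$z_1,\ \dots,\ z_\ell,\ \underbrace{1,\ \dots,\ 1}_{\ell},\ \tau(1+y)/2 .$$
Any remaining coordinates are $0$. Let $\D$ be the law of $(x(z,y),y)$.

Consider the network of width $W_0$ and depth $D_0$ in which every first-layer neuron sums the last group, all later weights equal $1$, the hidden biases are $0$, and the output bias is $-c$. Its output is $W_0^{D_0-1}p\tau(1+y)/2-c=cy$. This proves (1). The network lies in $\Hyp_{W_0}(n)$ if $D_0=2$ and $c\le1$.

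Let $\Lambda=nW^{D-1}$. Changing $y$ changes each first-layer pre-activation by at most $p\tau$. Each later layer multiplies the largest change by at most $W$. So every $\F\in\Hyp_{W,D}(n)$ satisfies
\begin{equation}
\label{eq-faint}
|\F(x(z,1))-\F(x(z,-1))|\le W^{D-1}p\tau=2\Lambda/K_0 .
\end{equation}

{\bf Part Two: memorizing the training set.}
Let $\mathcal E$ be the event that the sampled values of $z$ are distinct and the number of positive labels is between $1$ and $k$. A union bound and Markov's inequality give
$$\Pr(\mathcal E^c)\le\frac{N^2}{2^{\ell+1}}+e^{-k/10}+\frac1{10}\le\frac1{16}+e^{-5}+\frac1{10}<0.17 .$$

Assume $\mathcal E$, and let $S\subset\{0,1\}^\ell$ be the set of values of $z$ in the positive samples. For $A\subset\{1,\dots,\ell\}$, let $t_A=\sum_{i\in A}z_i$. Expand the indicator of $S$ in parities, $\one_S=\sum_Aa_A(-1)^{t_A}$. Parseval's identity gives $\sum_Aa_A^2=|S|/2^\ell$, so $\sum_A|a_A|\le\sqrt k$ by Cauchy--Schwarz. For $t\in\{0,\dots,\ell\}$,
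$$(-1)^t=1-2\,\Relu(t)+4\sum_{j=1}^{\ell-1}(-1)^{j+1}\Relu(t-j).$$

The constant $p$ and the functions $p\,\Relu(t_A-j)$ are neurons of $x$ with zero bias and weights in $\{-1,0,1\}$, since the groups of ones supply the shifts. Hence $p(\one_S-1/2)$ is a linear combination of at most $\ell2^\ell+1$ such neurons. The absolute values of its coefficients sum to at most $(4\ell-1)\sqrt k+1/2\le4\ell\sqrt k$.

Multiply this combination by $W/(8\ell\sqrt k)$, and realize a term with coefficient $a$ by $\lceil|a|\rceil$ neurons. The number of neurons is at most $W/2+\ell2^\ell+1\le W$, because $2^\ell\le16N^2$, $N\ge34\ell$ and $W\ge N^3$. We obtain a network in $\Hyp_W(n)$ whose confidence on $\D_{tr}$ is
$$\frac{pW}{16\ell\sqrt k}\ge\frac{nW}{96\ell^2\sqrt k}.$$
By Part Two of Appendix \ref{app-main}, each added ReLU layer multiplies the output by $W$. So $\Hyp_{W,D}(n)$ contains a network whose confidence on $\D_{tr}$ is at least
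\begin{equation}
\label{eq-mprime}
m'=\frac{\Lambda}{96\ell^2\sqrt k}\ge\frac{10\Lambda}{\min\{\sqrt N,K_0\}} .
\end{equation}
In particular $m'\ge10N^2$, so $4Ne^{-m'/2}<1$. By Lemma \ref{lem-few}, on $\mathcal E$ every $2$-approximation $\F$ has $y\F(x)\ge m'/2$ on all of $\D_{tr}$. When $D=2$, this also holds for $2$-approximations in $\Hyp_W(n)$.

{\bf Part Three: minimizers are strongly negative on many inputs.}
Condition on a sequence of labels with at most $k$ positive entries. There are then $N'\ge N/2$ negative samples, and they are independent copies of $(x(z,-1),-1)$. Apply Lemma \ref{lem-ghost} to these samples and the class $\Hyp_{W,D}(n)$, with $\mu=m'/4$, $s=0$ and $\delta=1/10$. The number $m'$ does not depend on the sample. By (\ref{eq-fatH}) we may take
$$d=C(1+8\Lambda/m')^2\le C\ell^4k\le CN/C_2,$$
where $C$ does not depend on $C_2$. Also $N\ge C_2$. We can therefore fix $C_2$ so large that the bound in the lemma is at most $1/2$.

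With probability at least $1-0.17-0.1>2/3$, both $\mathcal E$ and the conclusion of the lemma hold. Let $\F$ be any $2$-approximation. The network $\F+m'/4$ belongs to $\Hyp_{W,D}(n)$, and by Part Two it is at most $-m'/4$ on every negative sample. The lemma then shows that
$$\F(x(z,-1))<-m'/4\qquad\text{for at least half of all }z\in\{0,1\}^\ell .$$

{\bf Part Four: the error.}
By (\ref{eq-mprime}), $m'/4\ge2\Lambda/K_0$. So (\ref{eq-faint}) gives $\F(x(z,1))<0$ for each $z$ found in Part Three. Thus $\F$ misclassifies at least half of the positive class, and
$$1-A_\D(\F)\ge\frac{k}{20N}\ge\frac{1}{40C_2\ell^4}\min\Big\{1,\frac{K_0^2}{N}\Big\}.$$
This proves (2).
\end{proof}

\end{document}
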